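\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\pop}[1]{\mathrm{#1}}
\newcommand{\AB}{\mathrm{AB}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\ABC}{\mathrm{ABC}}
\newcommand{\glass}{ML/GLASS/MT}
\newcommand{\rstar}{$R^*$/STAR/MDC}
\newcommand{\steac}{STEAC/SC}
\newcommand{\rglass}{\alpha_{\mathrm{ML}}}
\newcommand{\rrstar}{\alpha_{R^*}}
\newcommand{\rsteac}{\alpha_{\mathrm{STEAC}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Decay rates of coalescent-based multilocus methods:
A short proof in the three-taxon case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Species tree methods differ in how fast their error vanishes as loci are
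added. For three taxa and exactly known gene trees, Roch found the
exponential decay rates of seven methods under the multispecies coalescent,
with their asymptotics for short and long internal branches. We give a
shorter, self-contained proof of these results. It builds each gene tree
from three independent exponential clocks, and it obtains the asymptotics
by bounding a minimum value instead of approximating the root of a
transcendental equation.
\end{abstract}

\section{Introduction}

Gene lineages can pass through an ancestral population without coalescing.
This phenomenon, incomplete lineage sorting, allows a gene tree to disagree
with the species tree~\cite{Mad97}. Many reconstruction methods overcome it
given enough loci~\cite{LYK09}, so it is natural to compare them by their
speed of convergence.

Roch~\cite{Roc12} made this comparison on three taxa. He sorted seven
methods into three groups, showed that the group containing maximum
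likelihood is optimal, and computed the exponential decay rate of the
failure probability in each group. Later work has bounded the number of
loci needed on larger trees~\cite{DNR14,SRM17}, compared three-taxon methods
on sequence data~\cite{ZY21}, and computed covariances of pairwise
coalescence times and of their exponentials~\cite{AYBG25}. We know of no
derivation of the three exact rates other than the original one.

Here we reprove all three rates and their asymptotics. Most of the work
in~\cite{Roc12} concerns the methods that average coalescence times, and we
shorten it in two ways. First, we construct the gene tree so that the two
coalescence times being compared coincide with two \emph{independent} clocks,
except on one event, where they are equal to each other. This gives the
moment-generating function in one line, in place of a calculation over four
coalescent histories. Second, we treat the rate as the value of a
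minimization problem. Each asymptotic regime then follows from one
elementary inequality and one test point, and no perturbation analysis of
the minimizer is needed. The only limit theorem we use is the central limit
theorem.

\section{Materials and Methods}

\subsection{Multispecies coalescent: Three clocks}
\label{sec:model}

The species tree $S$ is ultrametric with topology $\AB|\pop{C}$. Every
population has haploid size $N$, and time runs backwards in units of $N$
generations. Populations $\pop{A}$ and $\pop{B}$ merge at time $\tau_\AB$,
and $\pop{C}$ joins them at time $\tau_\ABC$. Put
\[
t=\tau_\ABC-\tau_\AB>0,\qquad q=\tfrac13e^{-t}.
\]
At each locus one lineage starts from each species. Under the
\emph{multispecies coalescent}~\cite{RY03}, each pair of distinct lineages
sharing a population merges at rate $1$. Write $D_{xy}$ for the coalescence
time of species $x$ and $y$ in the resulting gene tree. The data are $L$
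independent gene trees, observed exactly, with coalescence times
$D^{(\ell)}_{xy}$, $1\le\ell\le L$.

With probability $e^{-t}$ there is no coalescence before $\tau_\ABC$. Given
this event, the law of the gene tree is invariant under permutations of the
species. Off this event, its topology is $\AB|\pop{C}$. Hence
\begin{equation}\label{eq:top}
\P[\AC|\pop{B}]=\P[\BC|\pop{A}]=q,\qquad \P[\AB|\pop{C}]=1-2q>q.
\end{equation}

We build a gene tree as follows. Take independent mean-one exponentials
$E_1,E_2,E_3$, and let three clocks ring at the times
\[
X_\AB=\tau_\AB+E_1,\qquad X_\AC=\tau_\ABC+E_2,\qquad X_\BC=\tau_\ABC+E_3.
\]
The first clock to ring merges its pair. The two remaining lineages merge
at time $X_\AC$ if the $\AB$ clock rang first, and at time $X_\AB$
otherwise. At every moment, each pair of distinct lineages sharing a
population is thus governed by one running clock of its own. By
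memorylessness these clocks ring independently at rate $1$ given the past,
so this is the multispecies coalescent. Attaching clocks to fixed pairs is
a familiar device, used for instance in the lookdown construction of
Donnelly and Kurtz~\cite{DK96}.

Let $K$ be the event that the $\BC$ clock rings first, so that $\P[K]=q$.
On $K$ we have $D_\AB=D_\AC$. Off $K$, our choice of second clock gives
$D_\AB=X_\AB$ and $D_\AC=X_\AC$. Therefore
\begin{equation}\label{eq:key}
\Delta:=D_\AB-D_\AC=(X_\AB-X_\AC)\,\mathbf{1}_{K^c}.
\end{equation}

\subsection{Multilocus methods}

On three taxa, choosing a topology means choosing a pair of sister species.
A method \emph{fails} if it does not choose $\AB$. We recall the three
groups of methods in~\cite{Roc12}, and why the members of each group agree.

\paragraph{\glass}
GLASS~\cite{MR10} and Maximum Tree~\cite{LYP10} choose the pair with the
smallest value of $m_{xy}=\min_\ell D^{(\ell)}_{xy}$. So does maximum
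likelihood, by the following argument from~\cite{LYP10}. A candidate
species tree has positive likelihood exactly when its pairwise divergence
times are at most the $m_{xy}$. The likelihood is then $e^{-T}$, where $T$
is the total time that pairs of distinct lineages of the same locus spend
in a common population. Raising divergence times lowers $T$. The optimum is
therefore the largest ultrametric below $m$, which assigns the smallest
$m_{xy}$ to its own pair and the second smallest to the other two pairs.

\paragraph{\rstar}
The $R^*$ consensus method~\cite{DDBR09} chooses the pair with the largest
frequency $f_{xy}$ of being sisters in the gene trees. STAR~\cite{LYPE09}
minimizes the average rank of the pair's common ancestor, which is
$2-f_{xy}$. Minimizing deep coalescences~\cite{Mad97,TN09} amounts to
minimizing the average number of extra lineages, which is $1-f_{xy}$.

\paragraph{\steac}
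With one lineage per species, STEAC~\cite{LYPE09} and shallowest
coalescences both choose the pair with the smallest value of
$\sum_\ell D^{(\ell)}_{xy}$.

\subsection{Large-deviations approach}

The \emph{decay rate} of a method $\M$ is
\[
\alpha_\M(t)=-\lim_{L\to\infty}\frac1L\ln\P[\M\text{ fails}].
\]
The last two groups can be handled together. Set
\[
Y=\sgn\Delta\quad\text{for \rstar},\qquad
Y=\Delta\quad\text{for \steac},
\]
with $\sgn 0=0$, and let $\Sigma_L=Y_1+\dots+Y_L$ be the sum over loci. In
both cases the method ranks $\AC$ strictly ahead of $\AB$ when
$\Sigma_L>0$, and strictly behind when $\Sigma_L<0$. The model is symmetric
in $\pop{A}$ and $\pop{B}$, so a union bound as in~\cite{Roc12} gives, for
any treatment of ties,
\begin{equation}\label{eq:sandwich}
\P[\Sigma_L>0]\le\P[\M\text{ fails}]\le2\,\P[\Sigma_L\ge0].
\end{equation}
This leads to the following form of the theorem of Cram\'er and
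Chernoff~\cite{Che52,Dur96}. Its classical proof is included in the appendix.

\begin{lemma}\label{lem:ld}
For either choice of $Y$, suppose that $\phi(s)=\E[e^{sY}]$ is finite near
a point $s_*>0$ and has a local minimum there. Then
$\alpha_\M(t)=-\ln\phi(s_*)$.
\end{lemma}

\section{Results}

\subsection{A domination result}
\label{sec:dom}

The argument in this subsection is that of~\cite{MR10,Roc12}, which is
already short. Call a method \emph{symmetric} if permuting the species in
its input permutes its (possibly random) output in the same way. All seven
methods are symmetric when ties are broken uniformly. This condition is
implicit in~\cite{Roc12}; it excludes the rule that always answers $\AB$.

With probability $e^{-tL}$, no locus has a coalescence before $\tau_\ABC$.
Given this event, the law of the data is permutation invariant, so a
symmetric method fails with probability $2/3$. Off this event,
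$m_\AB<\tau_\ABC\le\min\{m_\AC,m_\BC\}$ and \glass{} is correct. Thus, for
every $L$ and every symmetric $\M$,
\begin{equation}\label{eq:dom}
\P[\text{\glass{} fails}]=\tfrac23e^{-tL}\le\P[\M\text{ fails}].
\end{equation}
For $L=1$ the seven methods coincide. For $L\ge2$ the inequality is strict
for the other two groups. Indeed, with positive probability the first locus
coalesces before $\tau_\ABC$, all others have topology $\AC|\pop{B}$, and
the values of $\Delta$ have positive sum. Then \steac{} fails, and \rstar{}
fails with probability at least $1/2$.

\subsection{Decay rates}

The following are Claims 1--3 of~\cite{Roc12}, with error terms added for
large $t$. They are proved in the appendix.

\begin{claim}[\glass]\label{cl:ml}
For every $t>0$, $\rglass(t)=t$.
\end{claim}

\begin{claim}[\rstar]\label{cl:rstar}
For every $t>0$,
\[
\rrstar(t)=-\ln\left(2\sqrt{\tfrac13e^{-t}\left(1-\tfrac23e^{-t}\right)}
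+\tfrac13e^{-t}\right).
\]
Moreover,
\[
\rrstar(t)=
\begin{cases}
\frac34t^2+O(t^3), & t\to0,\\[3pt]
\frac t2-\frac12\ln\frac43+O(e^{-t/2}), & t\to\infty.
\end{cases}
\]
\end{claim}

\begin{claim}[\steac]\label{cl:steac}
For every $t>0$, the equation
\begin{equation}\label{eq:fixed}
s=\tfrac12\left[6s-3t(1-s^2)\right]e^{(1-s)t}
\end{equation}
has exactly one root $s_*$ in $(0,1)$, and
\[
\rsteac(t)=-\ln\frac{3e^{-s_*t}-s_*^2e^{-t}}{3(1-s_*^2)}.
\]
Moreover,
\[
\rsteac(t)=
\begin{cases}
\frac38t^2+O(t^3), & t\to0,\\[3pt]
t-\ln t-\beta+O(1/t), & t\to\infty,
\end{cases}
\]
where $\beta=\sigma_*-\ln2\approx0.1656$ and $\sigma_*$ is the positive
root of $3(1-\sigma)e^\sigma=1$.
\end{claim}

\section{Discussion}

In this formulation \rstar{} and \steac{} use the same statistic $\Delta$.
The first averages its sign and the second its value. This explains their
ranking on short branches. Both versions of $Y$ have mean $-t+O(t^2)$, but
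by~\eqref{eq:key} their variances tend to $2/3$ and $4/3$ respectively. The
leading terms $\frac34t^2$ and $\frac38t^2$ equal the squared mean divided
by twice the variance. On long branches the ranking is reversed, by
Claims~\ref{cl:rstar} and~\ref{cl:steac}.

The proofs also give bounds that hold for all $t>0$ and all $L$. Both groups
satisfy $\P[\M\text{ fails}]\le2e^{-L\alpha_\M(t)}$, and
$\rsteac(t)\le t-\ln t-\beta$. The expressions~\eqref{eq:rho}
and~\eqref{eq:mgf} below exceed $3q=e^{-t}$, so both rates are strictly
smaller than $\rglass(t)$.

Our assumptions are those of~\cite{Roc12}: three taxa, equal population
sizes and error-free gene trees. For the effect of estimating from finite
sequences, see~\cite{DNR14,ZY21,AYBG25}.

\appendix

\section{Proofs}

\subsection{Large deviations}

We prove Lemma~\ref{lem:ld}. Let $\rho=\phi(s_*)$. Markov's inequality
gives $\P[\Sigma_L\ge0]\le\rho^L$. For the lower bound, define
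$d\Q=\rho^{-L}e^{s_*\Sigma_L}\,d\P$. Then
\[
\P[\Sigma_L>0]\ge\rho^L\,e^{-s_*\sqrt L}\;\Q\big[0<\Sigma_L\le\sqrt L\big].
\]
Under $\Q$ the $Y_\ell$ are i.i.d., with a law that does not depend on $L$,
mean $\phi'(s_*)/\rho=0$ and variance $\phi''(s_*)/\rho\in(0,\infty)$. By
the central limit theorem the last factor has a positive limit. Now
apply~\eqref{eq:sandwich}. \hfill$\square$

\subsection{\glass}

Claim~\ref{cl:ml} follows by taking logarithms of the equality
in~\eqref{eq:dom}. \hfill$\square$

\subsection{\rstar}

\paragraph{Decay rate}
By~\eqref{eq:top}, $\phi(s)=q+qe^s+(1-2q)e^{-s}$. The last two terms have
constant product, so their sum is least when they are equal. This happens
at a positive $s$, because $1-2q>q$. By Lemma~\ref{lem:ld},
$\rrstar(t)=-\ln\rho$, where
\begin{equation}\label{eq:rho}
\rho=q+2\sqrt{q(1-2q)}
=1-\left(\frac{1-3q}{\sqrt{1-2q}+\sqrt q}\right)^2 .
\end{equation}

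\paragraph{Asymptotics}
As $t\to0$ we have $1-3q=t+O(t^2)$, so the second expression gives
$\rho=1-\frac34t^2+O(t^3)$. As $t\to\infty$ the first gives
$\rho=\sqrt{4/3}\,e^{-t/2}\big(1+O(e^{-t/2})\big)$. \hfill$\square$

\subsection{\steac}

\paragraph{Moment-generating function}
Let $|s|<1$. The difference $\Lambda$ of two independent mean-one
exponentials has $\E[e^{s\Lambda}]=1/(1-s^2)$. The variable $X_\AB-X_\AC$
has the law of $\Lambda-t$. Given $K$ it has the law of $\Lambda$, since
both clocks are running at time $X_\BC$ and are memoryless.
By~\eqref{eq:key}, $\Delta$ is this variable reset to $0$ on $K$, so
\begin{equation}\label{eq:mgf}
\phi(s)=\frac{e^{-st}}{1-s^2}-\frac{q}{1-s^2}+q
=\frac{e^{-st}-qs^2}{1-s^2}.
\end{equation}

\paragraph{Decay rate}
We have $\phi''(s)=\E[\Delta^2e^{s\Delta}]>0$, $\phi'(0)=-t<0$, and
$\phi(s)\to\infty$ as $s\uparrow1$. So $\phi'$ has exactly one zero $s_*$
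in $(0,1)$, and it minimizes $\phi$. The equation $\phi'(s)=0$ reads
\[
2s(e^{-st}-q)=t(1-s^2)e^{-st},
\]
which is~\eqref{eq:fixed} after multiplying by $\frac32e^t$ and
rearranging. Lemma~\ref{lem:ld} gives $\rsteac(t)=-\ln\rho$, where
$\rho=\phi(s_*)=\min_{0<s<1}\phi(s)<1$.

\paragraph{Asymptotics as $t\to0$}
Since $e^{-st}\ge1-st$ and $q\le\frac13$,
\[
(1-s^2)\big(\phi(s)-1\big)=e^{-st}-1+(1-q)s^2\ \ge\ -st+\tfrac23s^2 .
\]
So the minimum, being less than $1$, is attained in $0\le s\le\frac32t$.
Uniformly on this interval, the two sides of the inequality differ by
$O(t^3)$ and $1-s^2=1+O(t^2)$, whence $\phi(s)=1-st+\frac23s^2+O(t^3)$. The
quadratic is least at $s=\frac34t$, and therefore
$\rho=1-\frac38t^2+O(t^3)$.

\paragraph{Asymptotics as $t\to\infty$}
For $0<s<1$ put $\sigma=(1-s)t$, as in~\cite{Roc12}. Then
\[
\frac{\phi(s)}{te^{-t}}=\frac{3e^\sigma-s^2}{3\sigma(1+s)}
\ \ge\ \frac{3e^\sigma-1}{6\sigma}=:g(\sigma).
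\]
The derivative $g'$ has the sign of $1-3(1-\sigma)e^\sigma$, which
increases from $-2$ to $+\infty$ on $(0,\infty)$. So $g$ is least at
$\sigma_*$, where $3e^{\sigma_*}-1=3\sigma_*e^{\sigma_*}$ and hence
$g(\sigma_*)=e^{\sigma_*}/2=e^\beta$. At $s=1-\sigma_*/t$, the two sides of
the inequality have ratio $1+O(1/t)$. Therefore
\[
te^{\beta-t}\le\rho\le te^{\beta-t}\big(1+O(1/t)\big).
\]
Finally, $1-3(1-\sigma)e^\sigma$ changes sign between $0.85870$ and
$0.85879$, so $\beta=0.1656$ to four decimal places. \hfill$\square$

\end{document}
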